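# Linesearch can destroy strong convergence for linear split variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh's linesearch method for bilevel split variational inequalities converges in norm when its upper-level steps tend to zero and have a divergent sum. We ask whether divergence is needed for norm convergence itself, or only for selecting the right solution. It is needed even for an unconstrained problem with a unique solution and two compact, linear, firmly nonexpansive mappings. We prove this whenever the ratio of the two relaxation parameters is $\rho+O(1/k)$ for some $\rho>0$. From suitable starting points and with summable upper-level steps, the iterates converge weakly but not strongly, although the same method with constant steps converges strongly from every point. In the other direction, for unconstrained problems with bounded linear monotone mappings, summable steps give norm convergence as soon as one of the two mappings is angle-bounded, for instance self-adjoint.

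**Keywords** Bilevel split variational inequality problem · Linesearch methods · Weak and strong convergence · Linear monotone mapping

**Mathematics Subject Classification (2010)** 47J25 · 47H05 · 65K15

## 1 Introduction

Consider closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ in real Hilbert spaces, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and mappings $F:C\to\mathcal H_1$, $G:Q\to\mathcal H_2$. Write $\mathrm{Sol}(C,F)$ for the set of $x\in C$ with $\langle F(x),x'-x\rangle\ge0$ for all $x'\in C$. The split variational inequality problem of Censor, Gibali and Reich [7] asks for a point of
$$\Omega=\{x\in \mathrm{Sol}(C,F):Ax\in \mathrm{Sol}(Q,G)\}.$$
They solved it, in the sense of weak convergence, by a method with fixed steps for inverse strongly monotone $F$ and $G$.

Anh [1] treated the bilevel problem of finding $x^*\in\mathrm{Sol}(\Omega,\Phi)$, where $\Phi$ is strongly monotone and Lipschitz, and $F,G$ are pseudomonotone and weak-to-strong sequentially continuous. His method runs one linesearch of Iusem–Svaiter type [12] for $G$ and another for $F$. It then takes a hybrid steepest descent step [19] of size $\alpha_k$. The iterates converge in norm to $x^*$ if $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

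Example 1 of [1] shows that the last condition cannot be omitted. In that example, however, the iterates still converge in norm to a point of $\Omega$. Only the selection fails. This suggests the following question.

*Is $\sum\alpha_k=\infty$ still needed if there is nothing to select and the data are as simple as possible: no constraints, compact linear mappings, and a unique solution?*

Earlier work suggests that it is not. The classical examples of weak but not strong convergence, due to Genel and Lindenstrauss [8], Baillon [2], Güler [9] and Hundal [11], are nonlinear. They have to be, since the powers of an averaged linear operator converge strongly [3, 4]. The closest linear examples are the divergent products of orthogonal projections of Paszkiewicz [16], Kopecká and Müller [14], and Kopecká and Paszkiewicz [15]. In those, the order of the projections is prescribed from outside and is very irregular. Periodic and quasi-periodic orders give norm convergence [10, 17].

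We show that the condition is nevertheless needed (Theorem 1), provided that the relaxation parameters satisfy $\lambda_k/\delta_k=\rho+O(1/k)$. This covers all constant parameters and those used in the experiment of [1]. The two mappings are used alternately. The step sizes are computed by the algorithm, lie in $[1,4/3]$, and tend to $1$ in the mean. To our knowledge, this is the first example in which a linesearch method loses norm convergence on an unconstrained linear problem that fixed steps solve in norm. We also show that in this linear setting the failure is impossible if either mapping is angle-bounded (Theorem 2). In particular, it requires both halves of the split problem.

Three ideas are borrowed. Lemma 4 is an instance of adiabatic transport along a moving null vector [5, 13]. The feedback in the proof of Theorem 1 resembles sliding mode control [18]. Theorem 2 adapts an inner product argument known for odd nonexpansive mappings [3, 6].

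Section 2 contains the auxiliary results on linesearches and skew operators. The two theorems are proved in Section 3 and illustrated in Section 4.

## 2 Preliminaries

All operators in this section are bounded and linear on a real Hilbert space. Weak convergence is denoted by $\rightharpoonup$. The letters $c$ and $K$ denote positive constants that may change from line to line. For an operator $M$, put
$$\widehat M=M-M^2,\qquad q_M(a)=\langle Ma,a\rangle-\|Ma\|^2 .$$

**Definition 1** An operator $M$ is

(i) *monotone* if $\langle Mx,x\rangle\ge0$ for all $x$;

(ii) *firmly nonexpansive* if $q_M\ge0$;

(iii) *skew* if $M^*=-M$;

(iv) *angle-bounded* if, for some $K$, $|\langle Mx,y\rangle|\le K(\langle Mx,x\rangle+\langle My,y\rangle)$ for all $x,y$.

Self-adjoint monotone operators, including $M=0$, are angle-bounded. Testing a monotone $M$ on $x\pm y$ gives
$$|\langle Mx,y\rangle+\langle My,x\rangle|\le\langle Mx,x\rangle+\langle My,y\rangle. \tag{1}$$

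Without constraints, the linesearch of [1] takes the following form. Let $M$ be monotone and $\gamma\in(0,1)$. If $Mu=0$, put $w=u$ and $\sigma=1$. Otherwise, take the least integer $n\ge0$ for which $w=u-\gamma^nMu$ satisfies
$$\langle Mw,Mu\rangle\ge\tfrac12\|Mu\|^2,$$
and put $\sigma=\langle Mw,u-w\rangle/\|Mw\|^2$. We write $(w,\sigma)=\mathrm{LS}(M,u,\gamma)$.

**Lemma 1** *Let $(w,\sigma)=\mathrm{LS}(M,u,\gamma)$.*

(i) *We have $c\le\sigma\le2$, where $c$ depends only on $\|M\|$ and $\gamma$. Moreover,*
$$\tfrac12\|Mu\|\le\|Mw\|\le(1+\|M\|)\|Mu\|,\qquad \langle Mw,u\rangle=\langle Mw,w\rangle+\sigma\|Mw\|^2 .$$

(ii) *If $a=Mu\ne0$ and $n=0$, then $Mw=\widehat Mu$ and*
$$\sigma=\frac{\langle a-Ma,a\rangle}{\|a-Ma\|^2}=1+\frac{q_M(a)}{\|a-Ma\|^2}. \tag{2}$$

*Proof* Assume $Mu\neq0$. The test holds whenever $\gamma^n\|M\|\le1/2$, so $\gamma^n$ is bounded below. The bounds on $\|Mw\|$ follow from the test and from $Mw=(I-\gamma^nM)Mu$. They give $\gamma^n/(2(1+\|M\|)^2)\le\sigma\le2$. The remaining identities restate the definition of $\sigma$. □

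By (2), the linesearch departs from the unit step only through $q_M$. The next lemma provides operators for which it never does.

**Lemma 2** *Let $B$ be skew with $\|B\|\le1$, and let $N_B=B(I+B)^{-1}$. Then $q_{N_B}=0$, $\|N_B\|\le\|B\|$ and $\ker N_B=\ker B$. The linesearch for $N_B$ always returns $n=0$ and $\sigma=1$. Furthermore, $\|I-\delta\widehat N_B\|\le1$ for $0\le\delta\le1$, and for some $R$ with $\|R\|\le3$,*
$$\widehat N_B=B(I+B)^{-2}=B+RB^2,\qquad \widehat N_B^*=-B+R^*B^2 .$$

*Proof* Write $a=(I+B)b$. Then $N_Ba=Bb$ and $\|a\|^2=\|b\|^2+\|Bb\|^2$. Hence $q_{N_B}(a)=0$ and $\langle a-N_Ba,a\rangle=\|b\|^2\ge\frac12\|a\|^2$. Thus $n=0$, and $\sigma=1$ by (2). Lemma 1(i) now gives $\langle\widehat N_Bu,u\rangle\ge\|\widehat N_Bu\|^2$, which implies the bound on $I-\delta\widehat N_B$. Finally, take $R=-(I+B)^{-2}(2I+B)$ and use $\|(I+B)^{-1}\|\le1$. □

**Lemma 3** *For fixed $s>0$, we have $\sum_{j\ge1}j^{-1-s}e^{-t/(2j)}=O(t^{-s})$ for $t\ge1$.*

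*Proof* The summand is a unimodal function of $j\in(0,\infty)$. Its integral is $O(t^{-s})$ and its maximum is $O(t^{-1-s})$. □

The last lemma constructs an approximate solution of a linear differential equation whose norm stays close to one, while its mass moves to coordinates on which the operators are small.

**Lemma 4** *Let $\xi_0,\varepsilon_0>0$ and $\varphi(t)=\xi_0t^{3/4}$. On $Y=\ell^2\oplus\ell^2$ there are compact skew operators $B_1,B_2$ of norm at most $\varepsilon_0$, with $B_1$ injective, and a smooth curve $\Psi:[1,\infty)\to Y$ such that*

(i) $1\le\|\Psi(t)\|\le1+O(t^{-0.01})$;

(ii) $\Psi'+(B_1+\varphi'B_2)\Psi=O(t^{-1.01})$;

(iii) $W\Psi^{(r)}=O(t^{-0.99p-0.74q-r})$ *for every product $W$ of $p$ factors $B_1$ and $q$ factors $B_2$.*

*Proof* Index $\ell^2$ by $n\ge0$ and put $\nu_n=c_0e^{-0.99n}$. Define
$$(L_1g)_n=\nu_ng_n,\qquad (L_2g)_n=-\frac{4e^{1/8}}{3\xi_0}\,\nu_ne^{n/4}g_{n+1},\qquad B_i(g,g')=(-L_i^*g',L_ig).$$
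These $B_i$ are compact and skew, $B_1$ is injective, and the norms are at most $\varepsilon_0$ if $c_0>0$ is small.

Put $x=\log t$ and $\psi_n(t)=e^{-(n-x)^2/8}/S(x)$, where $S>0$ is chosen so that $\|\psi(t)\|=1$. On $x\ge0$, the function $S$ is bounded away from zero and each of its derivatives is bounded. Since $\psi_n/\psi_{n+1}=e^{1/8}e^{n/4}t^{-1/4}$, the operator $L=L_1+\varphi'(t)L_2$ satisfies
$$(Lg)_n=\nu_n\Big(g_n-\frac{\psi_n}{\psi_{n+1}}g_{n+1}\Big).$$
In particular, $L\psi=0$. As $\sum_m\psi_m\psi_m'=0$, we may define
$$\chi_n=\frac1{\nu_n\psi_n}\sum_{m\le n}\psi_m\psi_m'=-\frac1{\nu_n\psi_n}\sum_{m>n}\psi_m\psi_m' . \tag{3}$$
Then $(L^*\chi)_n=\nu_n\chi_n-\nu_{n-1}\chi_{n-1}\psi_{n-1}/\psi_n=\psi_n'$, with the second term absent for $n=0$.

Say that a family $g(t)$ has *order* $s$ if, for all integers $r,l\ge0$,
$$|(t\partial_t)^rg_n(t)|\le K_{r,l}\,t^{-s}e^{-l|n-x|}\qquad(n\ge0,\ t\ge1).$$
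Such a family has norm $O(t^{-s})$. The operators $L_1,L_1^*$ raise the order by $0.99$, the operators $L_2,L_2^*$ raise it by $0.74$, and $\partial_t$ raises it by $1$.

The family $\psi$ has order $0$. To estimate $\chi$, use the first sum in (3) if $n\le x$ and the second if $n>x$. Each term then has $|m-x|\ge|n-x|$, so $\psi_m^2/\psi_n\le Ke^{-(m-x)^2/8}$. Applying $t\partial_t$ introduces only factors of polynomial growth in $|m-x|$. Thus $(\nu_n\chi_n)$ has order $1$, and $\chi$ has order $0.01$.

Put $\Psi=(\psi,\chi)$. Then (i) and (iii) hold, and the expression in (ii) equals $(0,\chi')$, which has order $1.01$. □

## 3 The algorithm and convergence analysis

From now on we assume:

$(H_1)$ $C=\mathcal H_1$ and $Q=\mathcal H_2$.

$(H_2)$ $F$ and $G$ are bounded, linear and monotone, and $\Phi$ is Lipschitz.

Then $\Omega=\ker F\cap\ker(GA)$. If $F$ and $G$ are also compact, they are weak-to-strong sequentially continuous, so all the assumptions of [1] on the lower level hold.

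Under $(H_1)$, the method of [1] reads as follows. We omit its requirements on the limit and the sum of $\{\alpha_k\}$, and we allow $\alpha_k=0$.

**Algorithm 1** Choose $\gamma,\eta\in(0,1)$, $\mu>0$, $x^0\in\mathcal H_1$, and sequences
$$\{\delta_k\}\subset[\underline\delta,\overline\delta]\subset\Big(0,\frac1{\|A\|^2+1}\Big),\qquad\{\lambda_k\}\subset(0,1)\ \text{ with }\ \lambda_k\to\lambda\in(0,1),\qquad\{\alpha_k\}\subset[0,1).$$
For $k\ge0$, compute
$$\begin{aligned}
(w^k,\sigma_k)&=\mathrm{LS}(G,Ax^k,\gamma), & \bar u^k&=x^k-\delta_k\sigma_kA^*Gw^k,\\
(\bar w^k,\bar\sigma_k)&=\mathrm{LS}(F,\bar u^k,\eta), & z^k&=\bar u^k-\lambda_k\bar\sigma_kF\bar w^k,\\
x^{k+1}&=z^k-\alpha_k\mu\Phi(z^k).
\end{aligned}$$

Expanding the squares and using Lemma 1(i), we obtain
$$\begin{aligned}
\|\bar u^k\|^2&\le\|x^k\|^2-2\delta_k\sigma_k\langle Gw^k,w^k\rangle-\delta_k\sigma_k^2\|Gw^k\|^2,\\
\|z^k\|^2&\le\|\bar u^k\|^2-2\lambda_k\bar\sigma_k\langle F\bar w^k,\bar w^k\rangle-\lambda_k\bar\sigma_k^2\|F\bar w^k\|^2 .
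\end{aligned}$$
Hence, with $c$ independent of $x^0$,
$$\|z^k\|^2\le\|x^k\|^2-c\Delta_k,\qquad\Delta_k=\|GAx^k\|^2+\|F\bar u^k\|^2+\langle Gw^k,w^k\rangle+\langle F\bar w^k,\bar w^k\rangle. \tag{4}$$

Our main result is the following.

**Theorem 1** *For every $\rho>0$ there are compact, linear, firmly nonexpansive operators $F,G$ on a separable Hilbert space $\mathcal H$, with $\ker F\cap\ker G=\{0\}$, that have the following property. Run Algorithm 1 with $A=\Phi=I$, $\mu=1$, and parameters satisfying*
$$\lambda_k/\delta_k=\rho+O(1/k). \tag{5}$$

(a) *For every $x^0$, both linesearches always accept their first trial, $\sigma_k=1$, $1\le\bar\sigma_k\le4/3$, and $x^k\rightharpoonup0$.*

(b) *For every $\varepsilon\in(0,1)$ there is $x^0\ne0$ such that, for every $\{\alpha_k\}\subset[0,1)$ and all $k$,*
$$(1-\varepsilon)\|x^0\|\prod_{j<k}(1-\alpha_j)\le\|x^k\|\le\|x^0\|\prod_{j<k}(1-\alpha_j).$$
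*Along this sequence, $\sum_{j\le k}(\bar\sigma_j-1)=O(k^{3/4})$.*

*In particular, for this starting point $\{x^k\}$ converges in norm if and only if $\sum\alpha_k=\infty$.*

The space will have three components. The first carries almost all of the norm. It follows the curve of Lemma 4, provided that the accumulated steps of $F$ exceed $\rho$ times those of $G$ by the right amount. The second component records this excess. The third passes any shortfall to the linesearch, which reacts by lengthening the step.

*Proof* The map $x^k\mapsto z^k$ is positively homogeneous, and the step sizes are invariant under scaling. So the iterates for $\{\alpha_k\}$ are those for $\alpha_k\equiv0$ multiplied by $\prod_{j<k}(1-\alpha_j)$. We therefore assume $\alpha_k\equiv0$. The argument has seven steps.

**Step 1.** *Construction of $F$ and $G$, and proof of* (a).

Consider the continuously differentiable function
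$$E(\xi)=\int_0^\infty s^{-1.52}\exp\big(-1/s-\mathrm i\,\xi s^{-3/4}\big)\,ds .$$
The number $E(0)$ is positive, and $E'(0)$ is purely imaginary and nonzero. So we can fix $\xi_0>0$ with $E(\xi_0)\neq0$ and $E'(\xi_0)/E(\xi_0)\notin\mathbb R$. Choose $\vartheta\in\mathbb R$ with $\operatorname{Re}(e^{\mathrm i\vartheta}E(\xi_0))=0$. This zero is simple, so for $\xi$ near $\xi_0$,
$$c|\xi-\xi_0|\le|\operatorname{Re}(e^{\mathrm i\vartheta}E(\xi))|\le K|\xi-\xi_0|. \tag{6}$$
Take $Y,B_1,B_2,\Psi,\varphi$ from Lemma 4, with this $\xi_0$ and with $\varepsilon_0=\min\{1/8,1/\rho\}$.

Put $\omega_j=j^{-3/4}$ and $m_j=j^{-1}+\mathrm i\omega_j$. Choose $J$ so large that $\sum_{j\ge J}j^{-1.02}\le1$ and, for $j\ge J$,
$$|m_j|\le\tfrac1{20},\qquad\rho\omega_j\le1,\qquad|1-h(m_j-m_j^2)|\le e^{-h/(2j)}\quad(0\le h\le2). \tag{7}$$
The last condition can be met because the square of its left side is $1-2h/j+O(hj^{-3/2})$.

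Let $Z$ be the space of square summable complex sequences $v=(v_j)_{j\ge J}$. Regard $\mathcal H=Y\oplus Z\oplus\mathbb C$ as a real Hilbert space. Put
$$\ell(v)=\operatorname{Re}\sum_{j\ge J}j^{-1.01}v_j,\qquad P(v)=\sum_{j\ge J}|v_j|^2/j,$$
so that $\ell(v)^2\le P(v)\le\|v\|^2$. Define
$$F(y,v,f)=\Big(N_{B_1+B_2}\,y,\ (m_jv_j),\ \tfrac1{10}(f-\ell(v))\Big),$$
$$G=N_B,\qquad B(y,v,f)=\big(-\rho B_2y,\ (-\mathrm i\rho\omega_jv_j),\ \mathrm if\big).$$
Both operators are compact, $\|F\|\le1/4$, and $B$ is skew with $\|B\|\le1$.

By Lemma 2, $q_G=0$, and $q_F=0$ on $Y$. For $x=(0,v,f)$ we have $j|m_j|^2\le1/2$, and therefore
$$\langle Fx,x\rangle\ge0.95P(v)+0.05|f|^2\ge0.52P(v)+0.02|f|^2\ge\|Fx\|^2 .$$
Thus $F$ and $G$ are firmly nonexpansive. If $Fx=Gx=0$ for $x=(y,v,f)$, then $v=0$, $f=0$ and $B_1y=B_2y=0$. Hence $x=0$.

The assertions about the linesearch for $G$ follow from Lemma 2. Those for $F$ follow from $\|F\|\le1/4$, $q_F\ge0$ and (2). Consequently,
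$$\bar u^k=(I-\delta_k\widehat G)x^k,\qquad x^{k+1}=(I-h_k\widehat F)\bar u^k,\qquad h_k=\lambda_k\bar\sigma_k\in[c,4/3].$$
By (4), $\|x^k\|$ is nonincreasing, $Gx^k\to0$ and $Fx^k\to0$. Every weak cluster point therefore lies in $\ker F\cap\ker G$. This proves (a) and the upper bound in (b).

**Step 2.** *The starting point.*

Let $t_0\ge J$ be a large number. In the rest of the proof, constants may depend on $\rho$, $\{\delta_k\}$ and $\{\lambda_k\}$, but not on $t_0$, $j$ or $k$. Define
$$t_{k+1}=t_k+h_k,\qquad\theta_0=\varphi(t_0),\qquad\theta_{k+1}=\theta_k+h_k-\rho\delta_k,\qquad e_k=\varphi(t_k)-\theta_k .$$
Put $\epsilon_k=\lambda_k-\rho\delta_k$. Since $t_k\ge t_0+ck$, condition (5) gives
$$\theta_{k+1}-\theta_k=\lambda_k(\bar\sigma_k-1)+\epsilon_k,\qquad\sum_{l\le k}|\epsilon_l|\le K\log t_k . \tag{8}$$

Write $x^k=(y^k,v^k,f^k)$, $\bar u^k=(\bar y^k,\bar v^k,\bar f^k)$ and $a^k=F\bar u^k$. Start from
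$$y^0=\Psi(t_0),\qquad v_j^0=e^{\mathrm i\vartheta}j^{-0.51}\exp(-t_0/j-\mathrm i\theta_0\omega_j),\qquad f^0=0 .$$
Lemmas 3 and 4 and inequality (4) give, for large $t_0$,
$$1\le\|x^0\|\le1+Kt_0^{-0.01}\le2,\qquad\sum_k\|a^k\|^2\le K . \tag{9}$$

**Step 3.** *Put $D_k=\ell(v^k)$ and $\beta_k=t_k^{-1.02}$. Then*
$$\|a^k\|^2\ge ct_k^{-1.52},\qquad|\ell(\bar v^k)-D_k|+|D_{k+1}-D_k|+|\ell((m_j\bar v_j^k))|\le K\beta_k . \tag{10}$$
*If $|e_k|\le2t_k^{0.7}$, then also*
$$c|e_k|t_k^{-1.27}-K\beta_k\le|D_k|\le K|e_k|t_k^{-1.27}+K\beta_k . \tag{11}$$

By Lemma 2, the step for $G$ multiplies $v_j$ by $1+\mathrm i\rho\delta_k\omega_j+O(\omega_j^2)$, a number of modulus at most $1$. The step for $F$ multiplies it by $1-h_k(m_j-m_j^2)$. The product of these two factors is
$$\exp\big(-h_k/j-\mathrm i(\theta_{k+1}-\theta_k)\omega_j\big)+O(j^{-3/2}).$$
By (7), both the product and this exponential have modulus at most $e^{-h_k/(2j)}$. Replacing the factors one at a time, and using $k\le Kt_k$, we get
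$$|\bar v_j^k|\le|v_j^k|\le j^{-0.51}e^{-t_k/(2j)}, \tag{12}$$
$$\big|v_j^k-e^{\mathrm i\vartheta}j^{-0.51}\exp(-t_k/j-\mathrm i\theta_k\omega_j)\big|\le Kt_k\,j^{-2.01}e^{-t_k/(2j)} . \tag{13}$$

For $t_k\le j\le2t_k$, (13) yields $|\bar v_j^k|\ge cj^{-0.51}$. Summing $|m_j\bar v_j^k|^2$ over these $j$ proves the first part of (10). The left side of the second part is at most $K\sum_jj^{-1.01}\omega_j|v_j^k|$. By (12) and Lemma 3, this is $O(t_k^{-1.27})$.

Now let $|e_k|\le2t_k^{0.7}$. Then $\xi=\theta_kt_k^{-3/4}=\xi_0-e_kt_k^{-3/4}$ is as close to $\xi_0$ as we wish when $t_0$ is large. By (13) and Lemma 3,
$$D_k=\operatorname{Re}\Big(e^{\mathrm i\vartheta}\sum_{j\ge J}j^{-1.52}\exp(-t_k/j-\mathrm i\theta_k\omega_j)\Big)+O(\beta_k).$$
The missing terms with $j<J$ are exponentially small. As a function of $j\in(0,\infty)$, the summand has integral $t_k^{-0.52}E(\xi)$ and total variation $O(t_k^{-1.52})$. Hence
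$$D_k=t_k^{-0.52}\operatorname{Re}(e^{\mathrm i\vartheta}E(\xi))+O(\beta_k),$$
and (11) follows from (6).

**Step 4.** *The linesearch responds to $e_k$ as follows:*
$$|e_k|\le t_k^{1/4}\ \Longrightarrow\ \bar\sigma_k-1\le Kt_k^{-0.52}, \tag{14}$$
$$t_k^{0.7}\le e_k\le2t_k^{0.7}\ \Longrightarrow\ \bar\sigma_k-1\ge c\,t_k^{-1.14}\|a^k\|^{-2}. \tag{15}$$

On the last component, $\widehat G$ is multiplication by $\mathrm i/(1+\mathrm i)^2=1/2$. So $\bar f^k=(1-\delta_k/2)f^k$, and the last components of all iterates are real. Let $b_k$ be the last component of $a^k$. By (10),
$$b_k=\tfrac1{10}(\bar f^k-D_k)+O(\beta_k),$$
and the last component of $Fa^k$ is $b_k/10+O(\beta_k)$. Therefore
$$f^{k+1}=(1-0.09h_k)\bar f^k+0.09h_kD_k+O(\beta_k).$$

We claim that $|f^k|\le|D_k|+K_0\beta_k$ for a suitable constant $K_0$. This holds for $k=0$. If it holds for $k$, then
$$|\bar f^k|\le(1-\underline\delta/2)(|D_k|+K_0\beta_k), \tag{16}$$
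and (10) gives
$$|f^{k+1}|\le|D_{k+1}|+\big((1-\underline\delta/2)K_0+K_1\big)\beta_k,$$
with $K_1$ independent of $K_0$. Take $K_0=4K_1/\underline\delta$. Since $(1-\underline\delta/4)\beta_k\le\beta_{k+1}$ for large $t_0$, the claim follows by induction. From (16) we now obtain
$$c|D_k|-K\beta_k\le|b_k|\le K(|D_k|+\beta_k). \tag{17}$$

The component in $Y$ contributes nothing to $q_F(a^k)$. Thus
$$q_F(a^k)=\sum_j(j^{-1}-|m_j|^2)|m_j\bar v_j^k|^2+0.09\,b_k^2+O(|b_k|\beta_k+\beta_k^2).$$
The sum is $O(t_k^{-2.52})$ by (12) and Lemma 3. Together with (11) and (17), this shows that for $|e_k|\le2t_k^{0.7}$,
$$c\,e_k^2t_k^{-2.54}-Kt_k^{-2.04}\le q_F(a^k)\le K\big(e_k^2t_k^{-2.54}+t_k^{-2.04}\big).$$
Finally, $\frac34\|a^k\|\le\|a^k-Fa^k\|\le\frac54\|a^k\|$. So (2) and (10) give (14) and (15).

**Step 5.** *For large $t_0$ and all $k$,*
$$-t_k^{1/4}\le e_k\le2t_k^{0.7}. \tag{18}$$

By (8),
$$e_{k+1}-e_k=\big[\varphi(t_{k+1})-\varphi(t_k)\big]-\lambda_k(\bar\sigma_k-1)-\epsilon_k . \tag{19}$$
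The bracket lies between $ct_k^{-1/4}$ and $Kt_k^{-1/4}$, and $|e_{k+1}-e_k|\le K$. We have $e_0=0$. Assume (18) for all $k\le n$.

For the lower bound, let $l\le n$ be the last index with $e_l\ge0$. For $l<k\le n$, (14) applies, and (19) gives $e_{k+1}-e_k\ge-|\epsilon_k|$. Hence
$$e_{n+1}\ge-K-K\log t_n\ge-t_{n+1}^{1/4}.$$

For the upper bound, let $l\le n$ be the last index with $e_l\le t_l^{0.7}$. For $l<k\le n$, (15) and (19) give
$$e_{k+1}-e_k\le Kt_k^{-1/4}-c\,t_k^{-1.14}\|a^k\|^{-2}+|\epsilon_k| .$$
The first two terms can have a positive sum only if $\|a^k\|^2\ge ct_k^{-0.89}$. In that case $t_k^{-1/4}\le Kt_k^{0.64}\|a^k\|^2$. So in all cases
$$e_{k+1}-e_k\le Kt_k^{0.64}\|a^k\|^2+|\epsilon_k| .$$
Summing and using (8) and (9), we find
$$e_{n+1}\le t_l^{0.7}+K+Kt_n^{0.64}+K\log t_n\le2t_{n+1}^{0.7}.$$
This completes the induction.

**Step 6.** *With $d_k=\theta_{k+1}-\theta_k$, we have*
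$$\sum_{k\le n}(\bar\sigma_k-1)\le Kt_n^{3/4},\qquad\sum_k|d_k|\,t_k^{-0.78}\le Kt_0^{-0.03}. \tag{20}$$

By (18), $\theta_{n+1}\le Kt_n^{3/4}$. Since $\bar\sigma_k\ge1$, (8) gives the first inequality, and also $\sum_{k\le n}|d_k|\le Kt_n^{3/4}$. The second inequality follows by summing over the ranges $2^lt_0\le t_k<2^{l+1}t_0$. As $t_n\le t_0+4n/3$, the first inequality proves the last assertion of (b).

**Step 7.** *For all $k$, we have $\|y^k\|\ge1-Kt_0^{-0.01}$.*

The first component satisfies $y^{k+1}=U_ky^k$, where
$$U_k=(I-h_k\widehat N_{B_1+B_2})(I-\delta_k\widehat N_{-\rho B_2}).$$
Lemma 2 and the identity $d_k=h_k-\rho\delta_k$ show that, for every $\zeta\in Y$,
$$U_k^*\zeta=\zeta+h_kB_1\zeta+d_kB_2\zeta+O\Big(\max_{p,q\in\{1,2\}}\|B_pB_q\zeta\|\Big). \tag{21}$$

We test $y^k$ against the vector
$$\Theta_k=\Psi(t_k)+e_kB_2\Psi(t_k).$$
By Lemma 4 and (18), $\|\Theta_k\|\le1+Kt_0^{-0.01}$. Also $\Theta_0=y^0$.

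Fix $k$, and evaluate $\Psi,\Psi',\varphi'$ at $t=t_{k+1}$. Apply (21) to $\Psi$ and to $B_2\Psi$. Lemma 4(iii) and $|e_{k+1}|\le2t^{0.7}$ give
$$U_k^*\Theta_{k+1}=\Psi+h_kB_1\Psi+(d_k+e_{k+1})B_2\Psi+O\big(t^{-1.03}+|d_k|t^{-0.78}\big).$$
Taylor's formula gives
$$\Theta_k=\Psi-h_k\Psi'+e_kB_2\Psi+O(t^{-1.04}),\qquad d_k+e_{k+1}-e_k=h_k\varphi'+O(t^{-5/4}).$$
Subtracting and applying Lemma 4(ii), we obtain
$$\begin{aligned}
U_k^*\Theta_{k+1}-\Theta_k&=h_k\big(\Psi'+(B_1+\varphi'B_2)\Psi\big)+O\big(t^{-1.03}+|d_k|t^{-0.78}\big)\\
&=O\big(t_k^{-1.01}+|d_k|t_k^{-0.78}\big).
\end{aligned}$$
By (20) and $t_k\ge t_0+ck$, the norms of these vectors have sum at most $Kt_0^{-0.01}$. Now $\|y^k\|\le2$ and
$$\langle y^{k+1},\Theta_{k+1}\rangle-\langle y^k,\Theta_k\rangle=\langle y^k,U_k^*\Theta_{k+1}-\Theta_k\rangle .$$
Hence $\langle y^k,\Theta_k\rangle\ge1-Kt_0^{-0.01}$ for all $k$, which proves Step 7.

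By Step 7 and (9), $\|x^k\|\ge(1-\varepsilon)\|x^0\|$ for all $k$ once $t_0$ is large enough. This is the lower bound in (b). The final assertion follows because the weak limit is $0$, and $\prod_j(1-\alpha_j)=0$ exactly when $\sum\alpha_j=\infty$. □

The construction uses rotations in both $F$ and $G$. The next theorem shows that this is unavoidable. It does not need compactness or (5).

**Theorem 2** *Assume $(H_1)$ and $(H_2)$, and let at least one of $F,G$ be angle-bounded. If $\sum\alpha_k<\infty$, then Algorithm 1 converges in norm to a point of $\Omega$. If $\alpha_k\equiv0$, this point is $P_\Omega(x^0)$.*

*Proof* **Step 1.** *Summability.*

By (4) and the Lipschitz continuity of $\Phi$, we have $\|x^{k+1}\|\le(1+K\alpha_k)\|x^k\|+K\alpha_k$. So $\{x^k\}$ is bounded, and $r^k=x^{k+1}-z^k$ satisfies $\sum\|r^k\|<\infty$. Using (4) again, $\|x^k\|$ tends to a limit $R$, and $\sum\Delta_k<\infty$.

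Write the iteration as
$$x^{k+1}=x^k-\sum_{i=1}^2s_{i,k}A_i^*M_iw_i^k+r^k .$$
Here the quadruples $(M_i,A_i,w_i^k,s_{i,k})$ are $(F,I,\bar w^k,\lambda_k\bar\sigma_k)$ and $(G,A,w^k,\delta_k\sigma_k)$, numbered so that $M_2$ is angle-bounded. Lemma 1 gives
$$c\le s_{i,k}\le2,\qquad\|M_iw_i^k\|+\|w_i^k-A_ix^k\|\le K\Delta_k^{1/2}. \tag{22}$$

**Step 2.** *The sequence $\{x^k\}$ is Cauchy.*

Measure time by the steps of $M_1$. That is, put $\tau_k=\sum_{l<k}s_{1,l}$, and let $X$ be the piecewise linear curve with $X(\tau_k)=x^k$. Put $g(t)=\Delta_k+\|r^k\|$ on $[\tau_k,\tau_{k+1})$. The function $g$ is integrable.

Fix $b>0$, and let $t\in(\tau_k,\tau_{k+1})$ and $t+b\in(\tau_l,\tau_{l+1})$. By (22), we have $\|A_iX(t)-w_i^k\|\le K(\Delta_k^{1/2}+\|r^k\|)$, and likewise at $t+b$. Therefore
$$\begin{aligned}
\frac d{dt}\langle X(t),X(t+b)\rangle={}&-\big[\langle M_1w_1^k,w_1^l\rangle+\langle M_1w_1^l,w_1^k\rangle\big]\\
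&-\frac{s_{2,k}}{s_{1,k}}\langle M_2w_2^k,w_2^l\rangle-\frac{s_{2,l}}{s_{1,l}}\langle M_2w_2^l,w_2^k\rangle+O\big(g(t)+g(t+b)\big).
\end{aligned}$$
The bracket is at most $\Delta_k+\Delta_l$ in absolute value by (1). The next two terms are $O(\Delta_k+\Delta_l)$ because $M_2$ is angle-bounded. All constants are independent of $b$.

For fixed $b$, we have $X(t+b)-X(t)\to0$, so $\langle X(t),X(t+b)\rangle\to R^2$. Integrating from $t$ to $\infty$ gives
$$\sup_{b>0}\big|\langle X(t),X(t+b)\rangle-R^2\big|\le K\int_t^\infty g\ \longrightarrow\ 0 .$$
Since $\|X(t)\|\to R$, the sequence is Cauchy.

**Step 3.** *The limit.*

The limit belongs to $\Omega$ because $\Delta_k\to0$. Applying (1) to arbitrary multiples of a vector in the kernel shows that the range of a monotone operator is orthogonal to its kernel. So if $\alpha_k\equiv0$, every increment is orthogonal to $\Omega$, and the limit is $P_\Omega(x^0)$. □

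## 4 Examples

Both examples use the operators of Theorem 1. The phenomenon is infinite-dimensional and the proof takes $t_0$ very large, so we give exact statements in place of numerical experiments.

**Example 1** (Fixed steps) Let $S_1,S_2$ be linear and firmly nonexpansive, and let $s_1,s_2\in(0,2)$. The operator $U=(I-s_1S_1)(I-s_2S_2)$ is averaged, and its fixed point set is $\ker S_1\cap\ker S_2$. Hence $U^kx$ converges in norm to the projection of $x$ onto that set; see [3] or [4, Theorem 3.8].

Taking $(S_1,S_2)=(F,G)$ gives the method of [7]. It therefore converges in norm to $0$ from every starting point.

The operators $\widehat F$ and $\widehat G$ are also firmly nonexpansive, by Lemma 1 and Theorem 1(a), and they have the same kernels as $F$ and $G$. Taking $(S_1,S_2)=(\widehat F,\widehat G)$ gives Algorithm 1 with constant $\lambda_k,\delta_k$, with $\alpha_k\equiv0$, and with $\bar\sigma_k$ replaced by $1$. This method also converges in norm from every starting point. The failure in Theorem 1 is thus caused entirely by the corrections $\bar\sigma_k-1$, whose averages tend to zero.

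**Example 2** (The parameters of [1]) Let $\lambda_k=\frac{k+1}{3k+2}$ and $\delta_k=\frac{k+1}{5k+6}$. Then (5) holds with $\rho=5/3$. Take $x^0$ from Theorem 1(b), scaled so that $\|x^0\|=1$.

For $\alpha_k=1/(k+2)$, as in [1, Example 2], we get
$$\frac{1-\varepsilon}{k+1}\le\|x^k\|\le\frac1{k+1}.$$
Up to the factor $1-\varepsilon$, all progress comes from the upper-level step, although the lower level alone determines the solution.

For $\alpha_k=1/(k+2)^2$, as in [1, Example 1], we get
$$x^k\rightharpoonup0,\qquad\|x^k\|\ge(1-\varepsilon)\frac{k+2}{2(k+1)}>\frac{1-\varepsilon}2 .$$
In this case the sequence has no strongly convergent subsequence.

## 5 Conclusion

The condition $\sum\alpha_k=\infty$ in the linesearch method of [1] is needed for norm convergence itself. When $\lambda_k/\delta_k=\rho+O(1/k)$, this is so even for an unconstrained problem with compact linear data and a unique solution, on which fixed steps converge in norm. For unconstrained problems with bounded linear monotone mappings, the condition serves only to select the limit whenever one mapping is angle-bounded. We have not determined whether Theorem 1 extends to relaxation parameters that violate (5).
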